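# HIGH-DIMENSIONAL SUPER-DIAGONAL COVARIANCE TESTING NEAR THE FOURTH-MOMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper studies the super-diagonal statistics of He and Chen (2018) for comparing two $p$-dimensional covariance matrices. We assume a linear model with independent innovations, kurtoses bounded away from one, and covariance eigenvalues bounded away from zero and infinity. No mixing is required. Each statistic is asymptotically normal under uniformly integrable fourth moments once the length of its super-diagonal diverges. Under $4+\delta$ moments, the null statistics on all super-diagonals longer than a power of $\log p$ are uniformly close to variables whose finite-dimensional laws are Gaussian in relative error, for probabilities as small as any negative power of $p$. Their p-values, when their number diverges, obey the uniform law of large numbers and the Poisson limit of independent uniform variables. These results hold for all sample sizes of at least four, and the Poisson limit can fail under any moment order below four. With estimated variances and $\log p=o(n^{1/4})$, where $n$ is the smaller sample size, we obtain the limiting size of the resulting multiple test, and its limiting false discovery proportion when the number of rejections diverges.

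*Key words and phrases:* Cumulant, false discovery rate, heavy tails, high dimensional test, moderate deviation, two-sample test for covariance matrices.

## 1. Introduction

High-dimensional comparisons are often split into many smaller tests, so that a rejection also locates the difference. The small p-values then decide the outcome, and a central limit theorem for each test says little about them. The difficulty is greatest for heavy-tailed data, where a few large observations can affect many tests.

Consider two independent samples of sizes $n_1$ and $n_2$ from $p$-dimensional populations with covariance matrices $\Sigma_1$ and $\Sigma_2$, and the problem

$$\mathrm H_0:\Sigma_1=\Sigma_2\quad\text{vs.}\quad \mathrm H_1:\Sigma_1\ne\Sigma_2. \tag{1.1}$$

Li and Chen (2012) estimated the squared Frobenius distance between the matrices, and Cai, Liu and Xia (2013) used the largest standardized entry of their difference. He and Chen (2018), following the one-sample work of He and Chen (2016), estimated the squared distance on each super-diagonal $q$ and combined the tests by a false discovery rate (FDR) procedure. Their main theorem gives asymptotic normality for one lag $q=o(p)$. It assumes eight moments, mixing across coordinates, and diverging, comparable sample sizes. Larger lags were left open, and the error rates of the multiple test were examined only by simulation.

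Several related approximations are available. Han and Wu (2020) proved an invariance principle for a single covariance statistic over a general index set. Imai (2025) obtained Gaussian approximations for vectors of two-sample U-statistics, and Cai and Hu (2026) treated maxima of degenerate U-statistics whose kernels have moments of all orders. These results control absolute errors, whereas the FDR analysis of Liu and Shao (2014) rests on relative errors. Relative errors were obtained by Schulte and Thäle (2016) for Wiener chaos, and by Fang and Koike (2023) for homogeneous sums with exponential-type tails. Wu et al. (2026) needed only finite moments, but their U-statistics are non-degenerate, and the super-diagonal statistics are degenerate under the null. The uniformity in the lag that we need is akin to that studied by Xiao and Wu (2014) for sample autocovariances.

We improve the theorem of He and Chen (2018) in its moment requirement and in its conclusion, for independent innovations with non-degenerate squares and a covariance spectrum bounded above and below. The moment order is lowered from eight to four for one lag, and to four with a logarithmic factor for all lags with $p-q\ge p^\kappa$, $\kappa>0$, together. The conclusion becomes a joint approximation in relative error, valid after a perturbation that is uniformly small over the null lags. This is enough to analyze the multiple test, and the order four cannot be lowered.

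Four moments suffice for the following reason. A squared innovation can have a large weight on one super-diagonal, but its squared weights are summable over the lags. The other terms are multilinear, and their maximum over the lags is controlled by fourth moments. After truncation, we use the cumulant method of Saulis and Statulevičius (1991), with a diagram bound in the spirit of Mingo and Speicher (2012).

Section 2 gives the statistics and the assumptions, and Section 3 states the results. All proofs are in the Appendix.

## 2. Preliminaries

For $i=1,2$, let $X_{i,1},\ldots,X_{i,n_i}$ be i.i.d. with mean $\mu_i$ and covariance $\Sigma_i=(\sigma_{i,s,t})$. Throughout, $n=\min(n_1,n_2)\ge4$. For a lag $q\in\{0,\ldots,p-1\}$, put

$$x\odot y=(x_sy_{s+q})_{s=1}^{p-q},\qquad J_{i,q}=(\sigma_{i,s,s+q})_{s=1}^{p-q},\qquad J_q=J_{1,q}-J_{2,q},\qquad S_q=|J_q|^2 .$$

We call $q$ a *null lag* if $\mathrm H_{0,q}:S_q=0$ holds. The other super-diagonals may differ arbitrarily.

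Write "ave" for an average over distinct observations. The statistic of He and Chen (2018) is $\hat S_{nq}=\hat D_{11}+\hat D_{22}-2\hat D_{12}$, where

$$\hat D_{ii'}=\operatorname{ave}\big\langle X_{i,j}\odot(X_{i,j}-X_{i,k}),\;X_{i',l}\odot(X_{i',l}-X_{i',h})\big\rangle. \tag{2.1}$$

Averaging over the exchanges $j\leftrightarrow k$ and $l\leftrightarrow h$ shows that it is location invariant, so we take $\mu_1=\mu_2=0$. Let $Y_{i,j}=X_{i,j}\odot X_{i,j}-J_{i,q}$ and $W_{i,q}=\operatorname{Cov}(Y_{i,j})$.

We use the following assumptions, in which $K$ is a fixed constant.

**(C1)** $X_{i,j}=\Gamma_iZ_{i,j}$, where $\Gamma_i$ has $p$ rows and any finite number of columns. The entries $Z_{i,j,\ell}$ are independent, with mean zero, variance one, and $1+K^{-1}\le \mathrm EZ_{i,j,\ell}^4\le K$.

**(C2)** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[K^{-1},K]$.

For an integer $d\le p$, the shortest length of a super-diagonal to be considered, define

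$$\omega(x)=\max_{i,\ell}\mathrm E\{Z_{i,1,\ell}^4\,\mathrm I(|Z_{i,1,\ell}|>x)\},\qquad \varepsilon_d=\omega(d^{1/160})^{1/4}+d^{-1/3200}. \tag{2.2}$$

The numerical exponents have not been optimized. The simultaneous limit theorems also use:

**(C3)** $p\to\infty$ and $\varepsilon_d(\log p)^4\to0$.

Assumption (C3) holds if $\mathrm E|Z_{i,j,\ell}|^{4+\delta}$ is bounded and $d\ge(\log p)^A$, for a constant $A$ depending only on $\delta>0$. It also holds if $\mathrm E\{Z_{i,j,\ell}^4\log^{17}(e+|Z_{i,j,\ell}|)\}$ is bounded and $d\ge p^\kappa$ for some $\kappa>0$. It does not involve the sample sizes.

The assumptions of He and Chen (2018) imply (C2). We drop their mixing and balance conditions. In two respects (C1) asks for more than they do. It requires independence, where they require only that mixed moments factorize up to order eight. It also bounds the kurtosis away from one, which takes the place of their condition on the traces of $W_{i,q}^2$. Some such condition is needed, since $W_{i,0}=0$ for independent signs.

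Positive constants $c$ and $C$ depend only on $K$, unless a subscript says otherwise. We write $\|\cdot\|_k$ for the $L_k$ norm and $\bar\Phi=1-\Phi$ for the standard normal tail.

## 3. Main Results

The leading variances used by He and Chen (2018) are

$$V_{0,nq}^2=\sum_{i=1}^2\frac{2\operatorname{tr}(W_{i,q}^2)}{n_i(n_i-1)}+\frac{4\operatorname{tr}(W_{1,q}W_{2,q})}{n_1n_2},\qquad V_{nq}^2=V_{0,nq}^2+\sum_{i=1}^2\frac{4J_q^\top W_{i,q}J_q}{n_i}.$$

Since $n$ may stay bounded, we standardize by the exact standard deviation:

$$T_q=(\hat S_{nq}-S_q)/\operatorname{sd}(\hat S_{nq}).$$

Let $R$ be the correlation matrix of $(T_0,\ldots,T_{p-1})$, and let $G\sim\mathcal N(0,R)$.

**Proposition 1.** *Under* (C1) *and* (C2), *uniformly in $q$,*

$$\mathrm E\hat S_{nq}=S_q,\qquad n^2\operatorname{Var}(\hat S_{nq})\asymp nS_q+p-q,\qquad V_{nq}/\operatorname{sd}(\hat S_{nq})=1+O(n^{-1/2}).$$

*All eigenvalues of $R$ lie in $[c,C]$.*

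To estimate the variance under weak moment conditions, we use the classical method of batches in place of the plug-in estimator of He and Chen (2018). Let $B=\lfloor n^{3/4}\rfloor$, and take from sample $i$ a collection of $B$ disjoint batches of size $\lfloor n_i/B\rfloor$. Compute the statistic from the $a$th batches of the two samples, for $a=1,\ldots,B$. Let $s_q$ be the sample standard deviation of these $B$ values, and put $\hat V_q=s_q/B$. The statistic $\hat S_{nq}$ itself still uses all the data.

**Proposition 2.** *Under* (C1)–(C3) *and $\log p=o(n^{1/4})$,*

$$\max_{q\le p-d:\,S_q=0}\big|\hat V_q/\operatorname{sd}(\hat S_{nq})-1\big|=o_p(1/\log p).$$

Our main theorem is nonasymptotic.

**Theorem 1.** *Assume* (C1) *and* (C2). *There is a constant $d_0$, depending only on $K$, such that for $d_0\le d\le p$ one can construct random variables $\tilde T_0,\ldots,\tilde T_{p-d}$, on an extension of the probability space, with the following properties.*

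*(a) $\mathrm E(T_q-\tilde T_q)^2\le C\varepsilon_d^2$ for every $q\le p-d$, and*

$$\mathrm E\max_{q\le p-d:\,S_q=0}(T_q-\tilde T_q)^2\le C\varepsilon_d^2\log^5(ep). \tag{3.1}$$

*(b) For every set $I\subset\{0,\ldots,p-d\}$ of $r$ lags, null or not, and every Borel set $A\subset\mathbb R^r$,*

$$\big|\Pr(\tilde T_I\in A)-\Pr(G_I\in A)\big|\le C_r\big\{\varepsilon_d^{1/2}\Pr(G_I\in A)+\exp(-c_r\varepsilon_d^{-1/2})\big\}. \tag{3.2}$$

Under (C3), the last term in (3.2) is smaller than every negative power of $p$. Thus (3.2) bounds the relative error at all levels relevant to $p$ simultaneous tests. By (3.1), passing from $T_q$ to $\tilde T_q$ changes all null p-values by a factor tending to one, uniformly in probability.

For a single lag, we obtain the conclusion of Theorem 1 of He and Chen (2018) without the restriction $q=o(p)$.

**Corollary 1.** *Assume* (C1) *and* (C2), *and that the variables $Z_{i,j,\ell}^4$ are uniformly integrable along the sequence of models. If $p-q\to\infty$, then $T_q\xrightarrow{d}\mathcal N(0,1)$, under the null or any alternative. If also $n\to\infty$, then $V_{nq}^{-1}(\hat S_{nq}-S_q)\xrightarrow{d}\mathcal N(0,1)$.*

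For a fixed innovation law, the moment assumption is just a finite fourth moment, which is needed for $V_{n0}$ to be finite.

The next theorem concerns the original statistics. Let $\mathcal Q_0\subset\{0,\ldots,p-d\}$ be a nonrandom set of $m_0$ null lags. Put $P_q=\bar\Phi(T_q)$ and $N(t)=\#\{q\in\mathcal Q_0:P_q\le t\}$, and let $P_{(1)}\le\cdots\le P_{(m_0)}$ be the ordered values.

**Theorem 2.** *Assume* (C1)–(C3) *and $m_0\to\infty$.*

*(a) For every sequence $L\to\infty$ with $L\le m_0$,*

$$\sup_{L/m_0\le t\le1}\Big|\frac{N(t)}{m_0t}-1\Big|\xrightarrow{p}0 .$$

*(b) The points $\{m_0P_q:q\in\mathcal Q_0\}$ converge in law to a unit-rate Poisson process on $[0,\infty)$.*

*(c) The Simes statistic $\Lambda=\min_k m_0P_{(k)}/k$ converges in law to the uniform distribution on $(0,1)$.*

*If $\log p=o(n^{1/4})$, the same conclusions hold for $P_q=\bar\Phi(\hat S_{nq}/\hat V_q)$.*

The order four cannot be lowered in this theorem, even on lags where the statistics have finite variance.

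**Proposition 3.** *Let $2<\tau<4$ and $0<\kappa<4/\tau-1$. Take $\Gamma_1=\Gamma_2=I_p$ and $4\le n_1=n_2\le p^\kappa$. Let the innovations be i.i.d. and symmetric with variance one, and with $\Pr(|Z|>x)=(x_0/x)^\tau$ for $x\ge x_0$. Then $\hat S_{nq}$ has finite variance for $q\ge1$, but for some $a>0$,*

$$\liminf_{p\to\infty}\Pr\Big(\max_{1\le q\le p/2}T_q>p^a\Big)>0 .$$

*In particular, conclusions (b) and (c) of Theorem 2 fail for $P_q=\bar\Phi(T_q)$.*

We now turn to the multiple test. Let $\mathcal Q\subset\{0,\ldots,p-d\}$ contain $m$ lags, of which $m_0$ are null and $m_1=m-m_0$ are not. Apply the procedure of Benjamini and Hochberg (1995), at a fixed level $\alpha\in(0,1)$, to the p-values $\bar\Phi(\hat S_{nq}/\hat V_q)$, $q\in\mathcal Q$. Let $\hat k$ be the number of rejections and FDP the proportion of them that are false, with $0/0=0$. The hypothesis (1.1) is rejected when $\hat k\ge1$.

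**Theorem 3.** *Assume* (C1)–(C3), *$\log p=o(n^{1/4})$ and $m_0\to\infty$.*

*(a) If $m_1=0$, then $\Pr(\hat k\ge1)\to\alpha$.*

*(b) For every configuration of alternatives, $\limsup\mathrm E(\mathrm{FDP})\le\alpha\{1+\log(1/\alpha)\}$.*

*(c) If $\hat k\xrightarrow{p}\infty$, then $\mathrm{FDP}-\alpha m_0/m\xrightarrow{p}0$.*

*(d) If $m_1\to\infty$ and*

$$\min_{q\in\mathcal Q:\,S_q>0}S_q/V_{0,nq}-\{2\log(m/m_1)\}^{1/2}\to\infty,$$

*then the proportion of non-null lags that are rejected tends to one in probability, and (c) applies.*

*For the procedure of Storey, Taylor and Siegmund (2004) with fixed $\lambda\in(0,1)$, parts (a) and (b) hold, and $\mathrm{FDP}\le\alpha+o_p(1)$ whenever $\hat k\xrightarrow{p}\infty$.*

Part (b) uses the argument of Su (2018), and part (c) follows the route of Liu and Shao (2014). When there are non-null lags but $\hat k$ does not diverge, we prove only the bound in (b), and not control at level $\alpha$.

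## Appendix: Proofs

### A.1. A polynomial representation, and proof of Proposition 1

Put $F_q=n(\hat S_{nq}-S_q)$ and $v_q^2=\operatorname{Var}(F_q)$. Substituting $X_{i,j}\odot X_{i,j}=J_{i,q}+Y_{i,j}$ in (2.1) gives

$$\begin{aligned}F_q={}&2n\sum_i(-1)^{i+1}\operatorname{ave}\langle J_q,\,Y_{i,j}-X_{i,j}\odot X_{i,k}\rangle\\&+n\sum_{i,i'}(-1)^{i+i'}\operatorname{ave}\langle Y_{i,j}-X_{i,j}\odot X_{i,k},\,Y_{i',l}-X_{i',l}\odot X_{i',h}\rangle.\end{aligned}\tag{A.1}$$

A *cell* $\beta=(i,j,\ell)$ labels an innovation $Z_\beta$. Define the *bracket* $[\beta,\beta']=Z_\beta Z_{\beta'}-\mathrm I(\beta=\beta')$. Multiplying out (A.1) gives four quadratic and sixteen quartic *terms*, of the forms

$$\sum f_q(\beta_1,\beta_2)[\beta_1,\beta_2]\qquad\text{and}\qquad\sum f_q(\beta_1,\ldots,\beta_4)[\beta_1,\beta_2][\beta_3,\beta_4].$$

The quadratic terms vanish at null lags. In a quartic term, the two brackets involve disjoint sets of observations. Every summand in the expansion of (A.1) has mean zero in each observation that it involves, so summands involving different sets of observations are uncorrelated.

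For an array $f$, let $\|f\|$ be its Euclidean norm. Let $\|f\|_*$ be the largest spectral norm of a matrix obtained by dividing its indices into two nonempty groups. If one index is fixed, the resulting slice has Euclidean norm at most $\|f\|_*$.

**Lemma 1.** *Consider a term whose summands involve $h$ observations. Put $w_q=S_q$ if it is quadratic and $w_q=p-q$ if it is quartic. For all real $x_q$,*

$$\Big\|\sum_qx_qf_q\Big\|^2\le Cn^{2-h}\sum_qx_q^2w_q,\qquad \|f_q\|_*\le C.$$

*In particular, $\|f_q\|^2\le C(nS_q+p-q)$.*

*Proof.* We have $f_q=a\otimes u_q$, where $a$ carries the observation indices and does not depend on $q$. With $e_s$ the coordinate vectors, $u_q$ is either

$$(\Gamma_i^\top)^{\otimes2}\sum_sJ_{q,s}\,e_s\otimes e_{s+q}\qquad\text{or}\qquad\{(\Gamma_i^\top)^{\otimes2}\otimes(\Gamma_{i'}^\top)^{\otimes2}\}\sum_se_s\otimes e_{s+q}\otimes e_s\otimes e_{s+q}.$$

The sums over $s$ have squared norm $w_q$, and have disjoint supports for different $q$. Any matrix formed from one of them has at most one nonzero entry in each row and column, and these entries are bounded. Since $\Gamma_i$ has spectral norm at most $K^{1/2}$, we get $\|\sum x_qu_q\|^2\le C\sum x_q^2w_q$ and $\|u_q\|_*\le C$.

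The average is over at least $cn^h$ tuples, so $\|a\|^2\le Cn^{2-h}$. For $h\ge2$ this gives $\|a\|_*\le C$. For $h=1$, $a$ is a diagonal matrix with entries at most 2 in absolute value. Both norms of $a\otimes u_q$ are at most the products of those of the factors. ∎

Let $\eta_1(\beta),\ldots,\eta_r(\beta)$ be centered functions of $Z_\beta$, and let $\sum^*$ denote a sum over distinct cells. Products over different sets of cells are orthogonal, so

$$\Big\|\sum\nolimits^*g(\beta_1,\ldots,\beta_r)\prod_{e=1}^r\eta_e(\beta_e)\Big\|_2\le(r!)^{1/2}\|g\|\prod_{e=1}^r\max_\beta\|\eta_e(\beta)\|_2. \tag{A.2}$$

Separating $\beta=\beta'$ from $\beta\ne\beta'$ in each bracket writes a term as at most four such forms. Their factors are $Z_\beta$ or $Z_\beta^2-1$, and their coefficients are entries of $f_q$.

*Proof of Proposition 1.* Unbiasedness follows from (A.1). Lemma 1 and (A.2) give the upper bound in

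$$\operatorname{Var}\Big(\sum_qx_qF_q\Big)\asymp\sum_qx_q^2(nS_q+p-q). \tag{A.3}$$

For the lower bound, note that (C1) and (C2) give, for symmetric $A$,

$$\operatorname{Var}(X_{i,1}^\top AX_{i,1})\ge c\|\Gamma_i^\top A\Gamma_i\|^2\ge c\|A\|^2.$$

Hence the covariance matrix $\mathbf W_i$ of $(X_{i,1,s}X_{i,1,t})_{s\le t}$ has eigenvalues at least $c$. The part of $\sum x_qF_q$ involving one observation therefore has variance at least $cn\sum x_q^2S_q$.

The part involving two observations of the smaller sample $i$ is $A_1+A_2$, where $A_1$ is quartic and $A_2$ is quadratic. Let $\Delta$ be diagonal with entry $x_{t-s}$ in position $(s,t)$. Then

$$\operatorname{Var}(A_1)\ge2\operatorname{tr}(\Delta\mathbf W_i\Delta\mathbf W_i)\ge c\sum_qx_q^2(p-q),\qquad\operatorname{Var}(A_2)\le C\sum_qx_q^2S_q.$$

Both $\operatorname{Var}(A_1+A_2)$ and $\operatorname{Var}(A_2)$ are at most a constant times the total variance, and hence so is $\operatorname{Var}(A_1)$. This proves (A.3), which gives the order of $v_q^2$ and the eigenvalue bounds for $R$.

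The terms $\langle J_q,Y\rangle$ and $\langle Y,Y\rangle$ together have variance $n^2V_{nq}^2$. The other terms have variance at most $C\{S_q+(p-q)/n\}\le Cv_q^2/n$. This gives the remaining assertion. ∎

The same computation and orthogonality show that

$$\begin{gathered}\operatorname{Var}(\text{sum of quartic terms})=n^2V_{0,nq}^2\{1+O(n^{-1})\},\qquad n^2V_{0,nq}^2\asymp p-q,\\ \operatorname{Var}(\text{sum of quadratic terms})\le CnS_q.\end{gathered}\tag{A.4}$$

### A.2. Truncation on all null lags

Write $\varepsilon=\varepsilon_d$ and $M=d^{1/160}$. Let $Z'_\beta$ be $Z_\beta\mathrm I(|Z_\beta|\le M)$, centered and scaled to have variance one. For $d\ge d_0$, the scaling standard deviation is at least $1/2$ and differs from one by at most $\varepsilon$. Hence

$$|Z_\beta'|\le4M,\qquad\|Z'_\beta\|_4\le C,\qquad\|Z_\beta-Z'_\beta\|_4+\|Z_\beta^2-Z_\beta'^2\|_2\le C\varepsilon. \tag{A.5}$$

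Let $\xi_q=F_q(Z')/v_q$, where $F_q(Z')$ is the same polynomial evaluated at $Z'$.

**Lemma 2.** *For every $q$, $\|T_q-\xi_q\|_2\le C\varepsilon$. Moreover, $\mathrm E\max_{q:S_q=0}(T_q-\xi_q)^2\le C\varepsilon^2\log^5(ep)$.*

*Proof.* Replace the factors one at a time. This writes $F_q(Z)-F_q(Z')$ as a bounded number of forms (A.2), each having one factor $Z-Z'$ or $Z^2-Z'^2$. The first assertion follows from (A.2), (A.3), (A.5) and Lemma 1. For the second, only quartic terms occur, and we distinguish two kinds of form.

*Forms in which a bracket has equal cells.* By the formula for $u_q$, the squared norm of the coefficients is at most $C\sum_i\sum_\ell\sum_{s\le p-q}\Gamma_{i,s,\ell}^2\Gamma_{i,s+q,\ell}^2$. Every row and column of $\Gamma_i$ has squared norm at most $K$. Since $p-q\ge s$,

$$\sum_q\frac1{p-q}\sum_\ell\sum_{s\le p-q}\Gamma_{i,s,\ell}^2\Gamma_{i,s+q,\ell}^2\le\sum_{s=1}^p\frac1s\sum_\ell\Gamma_{i,s,\ell}^2\sum_q\Gamma_{i,s+q,\ell}^2\le K^2\log(ep).$$

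Bounding the maximum by the sum and using (A.2), these forms contribute at most $C\varepsilon^2\log(ep)$.

*Forms in four distinct cells.* Such a form is $H_q=\sum^*f_q(\beta_1,\ldots,\beta_4)\prod_e\eta_e(\beta_e)$, with $\prod_e\max_\beta\|\eta_e(\beta)\|_4\le C\varepsilon$. We use a standard decoupling and symmetrization argument (de la Peña and Giné (1999)).

Color the cells independently and uniformly with four colors. Then $H_q$ is $4^4$ times the average, over colorings, of the sum restricted to tuples in which $\beta_e$ has color $e$. By Jensen's inequality it suffices to treat a fixed coloring. The four color classes are independent, so we may attach independent random signs to the factors, one class at a time, at the cost of a constant.

A polynomial of degree at most four in independent signs satisfies Bonami's inequality $\|\cdot\|_k\le(k-1)^2\|\cdot\|_2$ for $k\ge2$. Applying it conditionally, with $k=2\log(ep)$, we are left to bound

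$$C\log^4(ep)\,\mathrm E\max_q\Theta_q/v_q^2,\qquad\Theta_q=\sum\nolimits^*f_q(\beta_1,\ldots,\beta_4)^2\prod_e\eta_e(\beta_e)^2.$$

Clearly $\mathrm E\Theta_q\le C\varepsilon^2v_q^2$. Let $\iota_\beta$ be the sum of $f_q^2$ over tuples containing $\beta$. By Lemma 1, $\iota_\beta\le C$ and $\sum_\beta\iota_\beta\le Cv_q^2$. By Minkowski's inequality, the part of $\Theta_q$ involving $\beta$ has $L_2$ norm at most $C\varepsilon^2\iota_\beta$. The Efron–Stein inequality now gives

$$\operatorname{Var}(\Theta_q/v_q^2)\le C\varepsilon^4v_q^{-4}\sum_\beta\iota_\beta^2\le C\varepsilon^4/(p-q).$$

Therefore

$$\mathrm E\max_q\Theta_q/v_q^2\le C\varepsilon^2+C\varepsilon^2\Big\{\sum_q(p-q)^{-1}\Big\}^{1/2}\le C\varepsilon^2\log(ep).\qquad∎$$

### A.3. Joint cumulants

**Lemma 3.** *For $k\ge3$ and any lags $q_1,\ldots,q_k\le p-d$, not necessarily distinct,*

$$|\operatorname{cum}(\xi_{q_1},\ldots,\xi_{q_k})|\le(Ck^8d^{-1/40})^k.$$

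*Proof.* Choose one term from each $F_{q_a}(Z')$, in one of $20^k$ ways. Write $f_a$ for its coefficient array and $v_a=v_{q_a}$. Call the two or four arguments of $f_a$ its *legs*.

The formula of Leonov and Shiryaev (1959) expresses the joint cumulant of products as a sum over the partitions of the legs that connect all the products. Here it reads

$$\sum_\pi\ \sum_{(\beta_b)_{b\in\pi}}\ \prod_{b\in\pi}\operatorname{cum}_{|b|}(Z'_{\beta_b})\prod_{a=1}^kf_a, \tag{A.6}$$

where every leg in block $b$ is evaluated at the cell $\beta_b$. Singleton blocks contribute zero. Centering a bracket cancels exactly the partitions having that bracket as a block. Legs in different brackets of one term cannot share a cell. We may therefore assume that every block meets at least two terms.

The moment formula for cumulants gives $|\operatorname{cum}_h(Z'_\beta)|\le(4Mh)^h$. We factor out these bounds, whose product is at most $(16Mk)^{4k}$, leaving block weights of absolute value at most one. There are at most $(4k)^{4k}$ partitions. Since $M^4=d^{1/40}$, it suffices to bound the inner sum for a fixed $\pi$ by

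$$C^kd^{-k/20}\prod_av_a. \tag{A.7}$$

*A matching.* Call two terms adjacent if some block meets both. Take a maximal collection of disjoint adjacent pairs, and let $\nu$ be its size. By maximality, a block meets at most one unmatched term. Hence every unmatched term shares a block with a matched term. The matched terms meet at most $8\nu$ blocks, so $k-2\nu\le8\nu$, and $\nu\ge k/10$.

*One pair.* For a matched pair $\{a,a'\}$, call a block *internal* if it meets only these two terms, and *open* if it meets the pair and another term. An open block exists because $\pi$ is connected and $k\ge3$. Sum the product $f_af_{a'}$, with the block weights, over the cells of the internal blocks. This produces an array $g$ indexed by the open blocks. We claim that

$$\|g\|\le Cd^{-1/2}v_av_{a'}. \tag{A.8}$$

Suppose first that an open block meets both terms. Let $f_a(\beta)$ and $f_{a'}(\beta)$ be the slices with one leg in that block fixed at $\beta$. The Cauchy–Schwarz inequality gives

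$$\|g\|^2\le\sum_\beta\|f_a(\beta)\|^2\|f_{a'}(\beta)\|^2\le\|f_a\|_*^2\|f_{a'}\|^2.$$

Otherwise, the two terms share an internal block, and one of them, say $a$, also meets an open block. Then $g$ is a matrix product $A_1A_2A_3$. Here $A_1$ is a submatrix of the matrix formed by separating the open and internal legs of $f_a$, $A_2$ is the diagonal matrix of weights, and $A_3$ consists of distinct entries of $f_{a'}$. Again $\|g\|\le\|f_a\|_*\|f_{a'}\|$. In both cases (A.8) follows from Lemma 1 and $v_a\ge cd^{1/2}$.

*The remaining sum.* We now have one array for each pair and one for each unmatched term, and every remaining summation index occurs in at least two arrays. Sum out the indices one at a time, using

$$\sum_\beta\prod_{e=1}^h|g_e(\beta)|\le\prod_{e=1}^h\Big\{\sum_\beta g_e(\beta)^2\Big\}^{1/2},\qquad h\ge2.$$

The sum is then bounded by the product of the Euclidean norms of the arrays. With (A.8) and $\nu\ge k/10$, this proves (A.7). ∎

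### A.4. Proofs of Theorem 1 and Corollary 1

Put $U=d^{1/1600}$, so that $U^{-1/2}\le\varepsilon$. Define

$$\tilde T_q=\xi_q+U^{-1/2}g_q,$$

where the $g_q$ are independent standard normal variables, independent of the data. Part (a) follows from Lemma 2 and $\mathrm E\max_qg_q^2\le C\log(ep)$.

For (b), constants may depend on $r$. We may assume that $\varepsilon$ is small, and hence $U$ large, since otherwise (3.2) is trivial. Write $\xi=\xi_I$, and let $R'$ be its covariance matrix. By Lemma 2, $R'$ is within $C\varepsilon$ of $R_I=\operatorname{Cov}(G_I)$, so its eigenvalues lie in $[c,C]$.

*Step 1: moments.* Let $k_0$ be the smallest even integer that is at least $U^3$. Let $\kappa_k(\zeta)$ be the $k$th cumulant of $\zeta^\top\xi$, extended as a polynomial to $\zeta\in\mathbb C^r$. Since $d^{1/40}=U^{40}$, Lemma 3 gives $|\kappa_k(\zeta)|\le(|\zeta|U^{-10})^k$ for $3\le k\le k_0$. Expand

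$$\exp\Big\{\sum_{k=3}^{k_0}\kappa_k(\zeta)/k!\Big\}=1+\sum_{k\ge3}h_k(\zeta)$$

in homogeneous polynomials. The left side has modulus at most $e$ for $|\zeta|\le U^9$. Cauchy's estimate gives

$$|h_k(\zeta)|\le e(|\zeta|/U^9)^k. \tag{A.9}$$

Put $H=1+\sum_{k=3}^{k_0}h_k$ and $\Psi(\zeta)=\exp(\zeta^\top R'\zeta/2)H(\zeta)$. Let $\Psi_k$ be the homogeneous part of $\Psi$ of degree $k$. By the relation between moments and cumulants, $\Psi_k(\zeta)=\mathrm E(\zeta^\top\xi)^k/k!$ for $k\le k_0$. Since $|H|\le2$ for $|\zeta|\le U^9/2$, we have for all $k$

$$|\Psi_k(\zeta)|\le2e^{C\rho^2}(|\zeta|/\rho)^k,\qquad0<\rho\le U^9/2. \tag{A.10}$$

Taking $\rho=k^{1/2}$ for even $k$ yields

$$\|\xi_q\|_k\le Ck^{1/2},\qquad 2\le k\le k_0,\quad q\le p-d. \tag{A.11}$$

*Step 2: the characteristic function.* For real $u$ with $|u|\le U$, Taylor's formula and (A.10) with $\rho=k_0^{1/2}$ give

$$|\mathrm Ee^{\mathrm iu^\top\xi}-\Psi(\mathrm iu)|\le|\Psi_{k_0}(u)|+\sum_{k\ge k_0}|\Psi_k(\mathrm iu)|\le C(CU^{-1/2})^{k_0}\le e^{-U^3}.$$

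Let $R''=R'+U^{-1}I_r$. On $|u|\le U$, the characteristic function of $\tilde T_I$ is therefore within $e^{-U^3}$ of

$$\psi(u)=\exp(-u^\top R''u/2)H(\mathrm iu).$$

On $|u|>U$, the characteristic function has modulus at most $e^{-|u|^2/(2U)}$, while (A.9) gives $|\psi(u)|\le3k_0e^{|u|-c|u|^2}$. The $L_1$ distance between the two functions is thus at most $Ce^{-U/5}$.

*Step 3: inversion.* Let $\phi_{R''}$ be the $\mathcal N(0,R'')$ density. Completing the square shows that the inverse Fourier transform of $\psi$ is

$$\phi_{R''}(x)\,\mathrm EH(R''^{-1}x+\mathrm ig'),\qquad g'\sim\mathcal N(0,R''^{-1}).$$

Suppose $|x|\le\varepsilon^{-1/4}$, so that $|x|\le U$. For $k\le k_0$, the modulus of the argument of $H$ has $L_k$ norm at most $CU^{3/2}$. By (A.9), the expectation is $1+O(U^{-1})$. Also,

$$\phi_{R''}(x)/\phi_{R_I}(x)=1+O\{\varepsilon(1+|x|^2)\}=1+O(\varepsilon^{1/2}).$$

Hence, on this ball, the density of $\tilde T_I$ equals

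$$\phi_{R_I}(x)\{1+O(\varepsilon^{1/2})\}+O(e^{-U/5}).$$

By (A.11) and Markov's inequality, with $k$ a small multiple of $\varepsilon^{-1/2}$, both $\tilde T_I$ and $G_I$ leave the ball with probability at most $C\exp(-c\varepsilon^{-1/2})$. Integrating over the part of $A$ inside the ball proves (3.2). ∎

For Corollary 1, take $d=p-q$. Uniform integrability gives $\varepsilon_d\to0$, so Theorem 1 applies with $r=1$. The last assertion follows from Proposition 1. ∎

### A.5. Proof of Proposition 2

Let $b=\lfloor n/B\rfloor\asymp n^{1/4}$, and let $\varsigma_q$ be the standard deviation of a batch statistic. Let $T_q^{(a)}$ and $\xi_q^{(a)}$ be the standardized and truncated statistics of batch $a$.

The sample standard deviation is a seminorm. Hence $s_q/\varsigma_q$ differs from the sample standard deviation of the $\xi_q^{(a)}$ by at most

$$\Big\{\frac1{B-1}\sum_a(T_q^{(a)}-\xi_q^{(a)})^2\Big\}^{1/2}.$$

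By Lemma 2 and (C3), the maximum of this quantity over the null lags is $O_p(\varepsilon\log^{5/2}p)=o_p(1/\log p)$. At any other lag its $L_2$ norm is $O(\varepsilon)$.

For centered i.i.d. variables $\eta_a$ and $2\le k\le B$, Latała (1997, Corollary 2) and symmetrization give

$$\Big\|\sum_{a=1}^B\eta_a\Big\|_k\le C\sup_{2\le s\le k}\frac ks\Big(\frac Bk\Big)^{1/s}\|\eta_1\|_s.$$

Take $k=2\log(ep)$. Under (C3), $2k\le k_0$ eventually. By (A.11), the batch averages of $\xi_q^{(a)}$ and of $(\xi_q^{(a)})^2$ are within $C(k/B)^{1/2}$, in $L_k$, of their means. These means are $0$ and $1+O(\varepsilon)$. Taking a maximum over the lags costs a factor $p^{1/k}\le e$, and $(k/B)^{1/2}=o(1/\log p)$. Thus $s_q/\varsigma_q=1+o_p(1/\log p)$, simultaneously over the null lags $q\le p-d$ and individually at the other lags $q\le p-d$.

The three traces in $V_{0,nq}^2$ are nonnegative. Replacing the sample sizes by the batch sizes therefore multiplies it by $B^2\{1+O(1/b)\}$. By (A.4),

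$$\varsigma_q/(BV_{0,nq})=1+O(1/b)+O(\gamma_q),\qquad\gamma_q=\{nS_q/(p-q)\}^{1/2}.$$

At null lags, $\gamma_q=0$ and $\operatorname{sd}(\hat S_{nq})=V_{0,nq}\{1+O(1/n)\}$. Since $1/b=o(1/\log p)$, the proposition follows. ∎

We have also shown that, for each $q\le p-d$, with probability tending to one,

$$0<\hat V_q/V_{0,nq}\le\{1+o(1/\log p)\}(1+C\gamma_q). \tag{A.12}$$

These probabilities converge uniformly in $q$.

### A.6. Proof of Theorem 2

Under (C3), Theorem 1 gives

$$\max_{\mathcal Q_0}|\tilde T_q|=O_p(\log^{1/2}p),\qquad\max_{\mathcal Q_0}|T_q-\tilde T_q|=o_p(\log^{-1/2}p).$$

Since $|(\log\bar\Phi)'(x)|\le1+|x|$, we have $\max_{\mathcal Q_0}|P_q/\bar\Phi(\tilde T_q)-1|\xrightarrow{p}0$. By Proposition 2, this also holds for the studentized p-values. Conclusions (a) and (b) are unaffected by such perturbations, so we prove them for $\bar\Phi(\tilde T_q)$.

By Proposition 1, there is a constant $c_1\in(0,1)$ such that

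$$|R_{qq'}|\le1-c_1\quad(q\ne q'),\qquad\sum_{q'}R_{qq'}^2\le C. \tag{A.13}$$

*(a)* Let $1/m_0\le t<1$, $z=\bar\Phi^{-1}(t)$ and $x=1+\max(z,0)$. For standard normal variables with correlation $\rho$, the covariance of the indicators of exceeding $z$ is

$$\int_0^\rho\frac{\exp\{-z^2/(1+s)\}}{2\pi(1-s^2)^{1/2}}\,ds.$$

For $|\rho|\le1-c_1$, its absolute value is at most $C|\rho|\exp\{-z^2/(1+|\rho|)\}$, as in Berman (1964).

If $|\rho|\le x^{-2}$, this is at most $C|\rho|x^2t^2$, and the sum of $|\rho|$ over a row indexed by $\mathcal Q_0$ is at most $Cm_0^{1/2}$. Each row has at most $Cx^4$ other off-diagonal entries. Because $|\rho|\le1-c_1$, they contribute at most $Ct$ in total. The Gaussian exceedance count therefore has variance at most $C(m_0t+m_0^{3/2}x^2t^2)$.

Applying (3.2) with $r=1$ and $r=2$ gives

$$\mathrm E\Big\{\frac{N(t)}{m_0t}-1\Big\}^2\le C\Big(\frac1{m_0t}+\frac{\log m_0}{m_0^{1/2}}+\varepsilon^{1/2}\Big).$$

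For fixed $\eta>0$, sum this bound over the points $t=(1+\eta)^kL/m_0<1$, $k\ge0$. The sum is at most

$$C_\eta\big(L^{-1}+m_0^{-1/2}\log^2m_0+\varepsilon^{1/2}\log p\big)\to0.$$

Chebyshev's inequality, the monotonicity of $N$, and $\eta\downarrow0$ prove (a).

*(b)* By the method of factorial moments, it suffices to show that, for bounded intervals $I_1,\ldots,I_r\subset[0,\infty)$,

$$\sum\nolimits^*\Pr\{m_0\bar\Phi(\tilde T_{q_a})\in I_a,\ a\le r\}\to\prod_a|I_a|,$$

where the sum is over distinct lags in $\mathcal Q_0$. By (3.2) and $p^r\exp(-c_r\varepsilon^{-1/2})\to0$, we may replace $\tilde T$ by $G$.

Join two lags if their absolute correlation exceeds $\rho_0=(\log m_0)^{-2}$. By (A.13), every lag has $O(\log^4m_0)$ neighbors. There are $m_0^r\{1+o(1)\}$ tuples with no edge. For these, the joint density divided by the product density tends to one uniformly on $|x|^2\le A\log m_0$. For large fixed $A$, the complement has probability $o(m_0^{-r})$ under both densities. These tuples give the stated limit.

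The tuples with $h<r$ connected components number $O(m_0^h\log^{4r}m_0)$. In one component of size at least two, select two lags and give each the weight $1/(2-c_1)$. In every other component, select one lag and give it weight one. The weights sum to $h'=h-1+2/(2-c_1)>h$, and the weighted sum of the selected $G_q$ has variance at most $h'+O(\rho_0)$.

The event in question forces every coordinate to exceed a common level $z$ with $z^2\sim2\log m_0$. Its probability is therefore at most $C\exp(-h'z^2/2)=m_0^{-h'+o(1)}$. These tuples contribute $o(1)$.

*(c)* We have $\Lambda^{-1}=\sup_{0<t\le1}N(t)/(m_0t)$. Split the supremum at $L/m_0$, use (b) below this point and (a) above it, and let $L\to\infty$. Then $\Lambda^{-1}$ converges in law to $\sup_{u>0}\Pi(u)/u$, where $\Pi$ is a unit-rate Poisson process. The same argument applies to independent uniform p-values, for which $\Lambda$ is exactly uniform (Simes (1986)). This identifies the limit. ∎

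### A.7. Proof of Proposition 3

For $q\ge1$, every monomial of $F_q$ is a product of four distinct cells. Hence (A.2) and Lemma 1, whose proof uses no moments, give $v_q^2\le Cp$.

Choose $\theta$ with $(1+\kappa)/4<\theta<1/\tau$. With probability tending to one, at least two of the $|Z_{1,1,s}|$, $s\le p/2$, exceed $p^\theta$. Let $s<t$ be the first two such indices, and put $q=t-s$.

Condition on the absolute values of all innovations. This fixes $q$, and $F_q$ becomes a centered polynomial of degree four in independent signs. For each $j\le n$, the monomial $Z_{1,1,s}Z_{1,1,t}Z_{2,j,s}Z_{2,j,t}$ has coefficient $-2/n$. The conditional variance $\sigma^2$ thus satisfies $\sigma^2\ge4x_0^4p^{4\theta}/n$.

By Bonami's inequality, the conditional $L_4$ norm is at most $9\sigma$. Hölder's inequality then gives, conditionally, $\mathrm E(F_q)_+=\mathrm E|F_q|/2\ge\sigma/162$. By the Paley–Zygmund inequality, $F_q\ge\sigma/324$ with conditional probability at least $324^{-2}$. On this event, $T_q\ge c_\tau p^{2\theta-(1+\kappa)/2}$, and the exponent is positive. ∎

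### A.8. Proof of Theorem 3

Apply Theorem 2 to the studentized p-values of the null lags in $\mathcal Q$. The number of false rejections is $N(\hat t)$, where $\hat t=\alpha\hat k/m$.

If $m_1=0$, then $\hat k\ge1$ exactly when $\Lambda\le\alpha$, which proves (a). In general, $\mathrm{FDP}\le\min(1,\alpha/\Lambda)$. Part (b) follows from

$$\int_0^1\min(1,\alpha/u)\,du=\alpha\{1+\log(1/\alpha)\}.$$

For (c), choose $L\to\infty$ with $L\le m_0$ and $L/\hat k\xrightarrow{p}0$. Theorem 2(a) and monotonicity give

$$|N(t)-m_0t|\le o_p(1)m_0t+O_p(L)\quad\text{uniformly in }t\in[0,1]. \tag{A.14}$$

Set $t=\hat t$ and divide by $\hat k$.

For (d), let $\delta_q=S_q/V_{0,nq}$ and $z_*=\bar\Phi^{-1}\{\alpha m_1/(2m)\}$. Then $0<z_*\le\{2\log(m/m_1)\}^{1/2}+C_\alpha$, so $\delta_q-z_*\to\infty$ uniformly over the non-null lags. Proposition 1, Chebyshev's inequality and (A.12) give

$$(\hat S_{nq}-z_*\hat V_q)/V_{0,nq}\ge\delta_q-z_*-O_p\{1+(1+z_*)\gamma_q\},$$

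with probability bounds uniform in $q$. By (A.4), $\gamma_q\le C\delta_q^{1/2}d^{-1/4}$. Since (C3) implies $d\ge\log^4p$ eventually,

$$(1+z_*)\gamma_q=o(1)\{1+(\delta_q-z_*)^{1/2}\}.$$

Each non-null p-value is therefore at most $\alpha m_1/(2m)$ with probability tending to one, uniformly in $q$. By Markov's inequality, this holds for a proportion $1-o_p(1)$ of them. Once it holds for at least $m_1/2$ of them, the procedure rejects all of those lags.

Finally, the procedure of Storey, Taylor and Siegmund (2004) is the Benjamini–Hochberg procedure at level $\alpha/\hat\pi_0$, where $(1-\lambda)m\hat\pi_0$ is the number of p-values exceeding $\lambda$. By Theorem 2(a), $\hat\pi_0\ge(m_0/m)\{1-o_p(1)\}$, and $\hat\pi_0\xrightarrow{p}1$ when $m_1=0$. The latter fact gives (a). The threshold $\hat t=\min\{1,\alpha\hat k/(m\hat\pi_0)\}$ satisfies $m_0\hat t\le\alpha\hat k\{1+o_p(1)\}$. The argument for (b) and the bound (A.14) give the other two assertions. ∎
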